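\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{eucal}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\tX}{\boldsymbol{\mathscr{X}}}
\newcommand{\tY}{\boldsymbol{\mathscr{Y}}}
\newcommand{\tG}{\boldsymbol{\mathscr{G}}}
\newcommand{\tH}{\boldsymbol{\mathscr{H}}}
\newcommand{\tF}{\boldsymbol{\mathscr{F}}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\T}{\top}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\nnz}{nnz}

\title{Breaking the Contraction Barrier for the TTMcTC Kernel of\\ Large and Sparse Tensors of Odd or High Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
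\maketitle

\begin{abstract}
We give a faster exact algorithm for TTMcTC (tensor times matrix chain times core), the kernel that dominates higher-order QR iteration (HOQRI) for the Tucker decomposition of a sparse tensor. For fixed order $N$ and rank $K$, existing implementations spend at least $K^{N-1}$ operations per nonzero in the worst case. Any scheme that forms the core by contracting the factors along one tree needs $K^{\lceil N/2\rceil}$, however fast matrices can be multiplied. Our algorithm spends $O(K^{\lceil N/2\rceil-0.08})$ operations per nonzero for every odd $N\geq3$, and $O(K^{0.499N+0.1})$ for every $N>100$, apart from the size of the output and an additive polynomial in $K$. Its memory is that of the factors plus a polynomial in $K$. For third-order tensors the cost per nonzero is $O(K^{1.92})$. The method adds two contractions along different trees, whose errors cancel by an identity of Hrube\v{s}. Applied to a structured core, it counts the 4-cliques of a 3-uniform hypergraph on $n$ vertices in time $O(n^{3.955})$. This refutes the 3-uniform case of the hyperclique hypothesis and solves unweighted Max-3-SAT on $\nu$ variables in time $O(2^{0.99\nu})$. The tensor bounds count exact arithmetic operations, and all bounds are asymptotic, with constants too large for practice.
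\end{abstract}

\section{Introduction}

The Tucker decomposition \cite{tucker,kolda} compresses an $N$-way array into a small core and $N$ factor matrices. Its classical solver, higher-order orthogonal iteration (HOOI) \cite{ddv}, repeatedly multiplies the data by all factors but one. For a tensor with side $I$ and rank $K$ in each mode, the product is a dense matrix with $IK^{N-1}$ entries. If the data are sparse, this matrix can be much larger than the data, and a long line of work has sought to reduce the cost of handling it \cite{koldasun,smith,shot}.

Sun, Bhat, Wang and Huang \cite{hoqri} observed that one step of orthogonal iteration only needs the product of this matrix with the unfolded core. They named the product TTMcTC, showed how to obtain it in $O(IK)$ working memory, and built higher-order QR iteration (HOQRI) around it. Their two implementations take $O(\nnz(\tX)K^N)$ and $O(\nnz(\tX)K^{N-1}+IK^N)$ operations, where $\nnz(\tX)$ is the number of nonzeros. The large intermediate matrix is no longer stored, but it is still paid for in time. It is natural to ask how much of that time is necessary.

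Known techniques give a partial answer. Dividing the modes into two halves and using fast rectangular matrix multiplication brings the cost per nonzero down to $K^{\lceil N/2\rceil+\epsilon}$, provided that there are many nonzeros. A rank argument of Austrin, Kaski and Kubjas \cite{akk} shows that no order of contraction does better in the worst case. We call this the \emph{contraction barrier}. In the most common case, $N=3$, it permits no improvement on the $K^2$ operations per nonzero that an ordinary chain of mode products takes.

In this paper we go below the barrier. We compute exactly the same kernel with
\[
O\big(K^{\lceil N/2\rceil-0.08}\big)\quad\text{for odd }N\geq3,
\qquad\qquad
O\big(K^{0.499N+0.1}\big)\quad\text{for }N>100
\]
arithmetic operations per nonzero, plus $O(IK+K^C)$ in total, where $N$ is fixed and $C$ depends only on $N$. The working memory is $O(IK+K^C)$. In particular, for a third-order tensor with $O(I)$ nonzeros and $I\geq K^C$, a whole sweep of HOQRI takes $O(IK^{1.92})$ operations. This is fewer than the number of entries of the intermediate matrix.

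One might hope to bound the kernel from below using the hyperclique hypothesis \cite{lvw}, since counting cliques in a 3-uniform hypergraph is an instance of the underlying computation with a special core. Our method shows that the hypothesis is false for 3-uniform hypergraphs: for every fixed $\ell\geq4$, their $\ell$-cliques can be counted in time $O(n^{\ell-0.045})$. It follows that Max-3-SAT can be solved exponentially faster than by exhaustive search.

Three ingredients come from earlier work. The cancellation identity is the one behind Hrube\v{s}'s subquadratic sum-of-squares formulas \cite{hrubes}. The packing of many scalar products into one matrix product goes back to Ruzsa and Szemer\'edi \cite{rs} and to Strassen \cite{strassen}. The rectangular matrix multiplication bounds are from \cite{coppersmith,lotti,vxxz}. Our contribution is to connect them. Packing turns an index shared by three operands into indices shared by two. The identity can then be applied to those indices, and the shortened arrays that result can be computed in time nearly equal to their size.

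\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and the model of computation. General background on tensors can be found in \cite{kolda}.

\subsection{Tensors and notations}

Tensors, matrices and vectors are written as $\tX$, $\bs X$ and $\bs x$, and $[d]=\{1,\ldots,d\}$. The mode-$n$ unfolding of $\tX$ is $\bs X_{(n)}$, the mode-$n$ product is $\times_n$, and $\otimes$ is the tensor (Kronecker) product. We identify a $K\times\cdots\times K$ tensor $\tG$ with the multilinear form
\[
\tG(\bs u^{(1)},\ldots,\bs u^{(N)})=\langle\tG,\ \bs u^{(1)}\otimes\cdots\otimes\bs u^{(N)}\rangle .
\]

\medskip\noindent\textbf{Sizes.}
The data tensor $\tX$ has size $I_1\times\cdots\times I_N$ with $K\leq I_n\leq I$, and is given as a list of its nonzeros. All ranks equal $K\geq2$; the kernel for smaller ranks is obtained by adding zero columns to the factors. The order $N$ is fixed. Constants may depend on $N$ and on the exponent being claimed, but not on $K$, $I$ or $\tX$.

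\medskip\noindent\textbf{Model.}
As in \cite{hoqri}, we count arithmetic operations on real numbers, performed exactly. A \emph{program} is a straight-line sequence of additions, subtractions and multiplications with rational constants. Divisions, square roots and tests for zero are used only in the QR step.

\subsection{Tucker decomposition and HOQRI}

Given factors $\bs U^{(n)}\in\bbR^{I_n\times K}$, the core is $\tG=\tX\times_1\bs U^{(1)\T}\cdots\times_N\bs U^{(N)\T}$. The Tucker problem is to maximize $\|\tG\|^2$ over factors with orthonormal columns. Let $\tY$ be the same chain of products with mode $n$ omitted. The TTMcTC kernel returns
\[
\bs A^{(n)}=\bs Y_{(n)}\bs G_{(n)}^\T\in\bbR^{I_n\times K}.
\]
A sweep of HOQRI visits $n=1,\ldots,N$ and replaces $\bs U^{(n)}$ by an orthonormal basis of the range of $\bs A^{(n)}$, completed to $K$ columns if necessary. The iteration is closely related to the alternating subspace iteration of Kroonenberg and de Leeuw \cite{kdl}; for convergence results see \cite{hoqri,lwy}. We change only the way its steps are computed.

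Let $x_j$ be the value of the $j$th nonzero, let $(i_1(j),\ldots,i_N(j))$ be its position, and let $\bs u_j^{(n)}\in\bbR^K$ be row $i_n(j)$ of $\bs U^{(n)}$. Expanding the definitions gives
\begin{equation}\label{eq:kernel}
\tG=\sum_j x_j\,\bs u_j^{(1)}\otimes\cdots\otimes\bs u_j^{(N)},
\qquad
\bs A^{(n)}(i,:)=\sum_{j:\,i_n(j)=i}x_j\,
\tG(\bs u_j^{(1)},\ldots,\bs u_j^{(n-1)},\,\cdot\,,\bs u_j^{(n+1)},\ldots,\bs u_j^{(N)}).
\end{equation}

\section{Problem Statement}\label{sec:problem}

We wish to evaluate \eqref{eq:kernel} with as few operations per nonzero as possible, when $\nnz(\tX)$ is large compared with $K$. Sparse tensor codes choose a good order of contraction and reuse partial products that several nonzeros share \cite{koldasun,smith,loops}. Sketching methods \cite{malik,ma} replace the computation by an approximate one, and so address a different question.

The task is also a form of multipoint polynomial evaluation. The nearly linear algorithms of Kedlaya and Umans \cite{ku} do not help here, because their cost is exponential in the number of variables. The baby-step giant-step method, used for multipoint evaluation by N\"usken and Ziegler \cite{nz}, does apply. It unfolds the core into a matrix that is as square as possible and multiplies that matrix by many vectors at once. This gives the third row of Table~\ref{tab:cost}, which is the best general bound that we know how to obtain from earlier methods.

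\begin{table}[t]
\centering
\caption{Working memory and arithmetic cost of one factor update, for fixed $N\geq3$ and $I\leq\nnz(\tX)$. The constant $C$ depends on $N$, and on $\epsilon$ in the third row.}\label{tab:cost}
\medskip
\begin{tabular}{l|cc}
\hline
 & memory & computation\\
\hline
HOOI with TTMc \cite{koldasun,smith}, as tabulated in \cite{hoqri} & $IK^{N-1}$ & $\nnz(\tX)K^{N-1}+IK^N$\\
HOQRI \cite{hoqri} & $IK$ & $\nnz(\tX)K^{N-1}+IK^N$\\
balanced contraction & $IK+K^C$ & $\nnz(\tX)K^{\lceil N/2\rceil+\epsilon}+K^C$\\
this paper, $N$ odd & $IK+K^C$ & $\nnz(\tX)K^{\lceil N/2\rceil-0.08}+K^C$\\
this paper, $N>100$ & $IK+K^C$ & $\nnz(\tX)K^{0.499N+0.1}+K^C$\\
\hline
\end{tabular}
\end{table}

To see why the third row is hard to improve, define a \emph{contraction scheme} to be a binary tree whose leaves hold $\bs U^{(1)},\ldots,\bs U^{(N)}$, and in which every other node holds an array of bilinear forms in the arrays of its two children. The coefficients of the forms are arbitrary and may depend on $\tX$. A node may be evaluated by any method, including fast matrix multiplication. The following is the socket-width argument of \cite{akk}, specialized to our problem.

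\begin{theorem}\label{thm:barrier}
Let $\tX$ be the $I\times\cdots\times I$ diagonal tensor with unit diagonal. Every contraction scheme whose root holds the core, for all values of the factor matrices, has an array with at least $\nnz(\tX)K^{\lceil N/2\rceil}$ entries.
\end{theorem}

\begin{proof}
One child of the root covers a set $\Omega$ of modes with $\lceil N/2\rceil\leq|\Omega|<N$. Fix $i$, and set every factor outside $\Omega$ to the matrix whose only nonzero is a one in position $(i,1)$. The entries of the core become linear combinations of the entries of that child, and they include all the monomials $\prod_{n\in\Omega}\bs U^{(n)}(i,k_n)$. Letting $i$ vary, we find $IK^{|\Omega|}$ linearly independent polynomials in the span of the child's entries.
\end{proof}

\section{Proposed Algorithm: Split TTMcTC}\label{sec:alg}

Theorem~\ref{thm:barrier} concerns a single tree. Our algorithm uses two trees, neither of which computes the right answer, and adds their outputs.

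\subsection{Algorithm description}

We process the nonzeros in batches of size $M$, where $M$ is a polynomial in $K$ chosen in Section~\ref{sec:analysis}. The last batch is padded with zero values. To a batch we attach the single polynomial
\begin{equation}\label{eq:phi}
\Phi=\sum_{j=1}^M x_j\,\tG(\bs u_j^{(1)},\ldots,\bs u_j^{(N)}),
\end{equation}
in which the $x_j$ and the entries of $\tG$ and of the $\bs u_j^{(n)}$ are independent variables. Its gradient with respect to $\tG$ is the contribution of the batch to the first sum in \eqref{eq:kernel}. Its gradient with respect to $\bs u_j^{(n)}$ is the $j$th term of the second sum. Algorithm~\ref{alg:outer} therefore computes the kernel in two passes. Since a gradient costs only a constant times as much as a value, all that remains is to evaluate $\Phi$ quickly.

\begin{algorithm}[t]
\caption{TTMcTC by batches}\label{alg:outer}
\begin{algorithmic}[1]
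\STATE $\tG\leftarrow0$ and $\bs A^{(n)}\leftarrow0$
\FOR{each batch}
\STATE $\tG\leftarrow\tG+\nabla_{\tG}\Phi$ \COMMENT{this gradient does not depend on the core}
\ENDFOR
\FOR{each batch}
\STATE compute $\nabla\Phi$ at the core $\tG$
\STATE for each $j$ in the batch, add $\nabla_{\bs u_j^{(n)}}\Phi$ to row $i_n(j)$ of $\bs A^{(n)}$
\ENDFOR
\RETURN $\tG$ and $\bs A^{(n)}$
\end{algorithmic}
\end{algorithm}

\subsection{The split kernel}\label{sec:split}

The evaluation of $\Phi$ uses two objects that do not depend on the data. Both are constructed in the Appendix.

\begin{definition}[Packing]\label{def:packing}
A \emph{packing} of side $d$ and size $\mu$ is a list of triples $(\xi_j,\eta_j,\zeta_j)\in[d]^3$, $j\in[\mu]$, such that the equations $\eta_j=\eta_{j'}$, $\zeta_{j'}=\zeta_{j''}$ and $\xi_{j''}=\xi_j$ together imply $j=j'=j''$.
\end{definition}

Any two coordinates of a triple then determine $j$. Given scalars $z_j,v_j,w_j$, define $d\times d$ matrices by $\bs Z(\xi_j,\eta_j)=z_j$, $\bs V(\eta_j,\zeta_j)=v_j$ and $\bs W(\zeta_j,\xi_j)=w_j$, with zeros elsewhere. The definition says precisely that
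\begin{equation}\label{eq:pack}
\tr(\bs Z\bs V\bs W)=\sum_{j=1}^\mu z_jv_jw_j .
\end{equation}
By Lemma~\ref{lem:packing}, one can take $\mu=d^{2-o(1)}$, so the padding with zeros costs only a factor $d^{o(1)}$.

\begin{definition}[Splitting]\label{def:splitting}
A \emph{$(D,d,s)$-splitting} consists of matrices $\bs S_\alpha,\bs S'_\alpha\in\bbQ^{d\times s}$ and $\bs T_\alpha,\bs T'_\alpha\in\bbQ^{s\times d}$, $\alpha\in[D]$, such that
\begin{equation}\label{eq:splitting}
\bs S_\alpha\bs T_{\alpha'}+\bs S'_{\alpha'}\bs T'_\alpha=\delta_{\alpha\alpha'}\bs I_d
\qquad\text{for all }\alpha,\alpha'\in[D].
\end{equation}
\end{definition}

With only one of its two terms, \eqref{eq:splitting} would factor the identity matrix of order $Dd$ and would force $s\geq Dd$. With both terms, a polynomial saving is possible. For a sufficiently large multiple $\lambda$ of $20$, put
\begin{equation}\label{eq:pq}
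p=\binom{\lambda}{3\lambda/10}\in\big[2^{0.88\lambda},\,2^{0.882\lambda}\big],
\qquad q=2^{\lambda/2},\qquad \sigma=2^{0.271\lambda}.
\end{equation}
Lemma~\ref{lem:splitting} gives a $(D,d,s)$-splitting with $s=\lceil Dd/\sigma\rceil$ when $d=q$ and $D\geq p$, and also when $d=p$ and $D\geq q$.

Now write $N=b+2a$ and divide the modes into consecutive groups of sizes $b$, $a$ and $a$. Let $\bs z_j\in\bbR^{K^b}$ and $\bs v_j,\bs w_j\in\bbR^{K^a}$ be the Kronecker products of the vectors $\bs u_j^{(n)}$ in the three groups, with $x_j$ absorbed into $\bs z_j$. Index the core accordingly as $\tG(\alpha,\beta,\gamma)$. Divide the batch into \emph{packets} of $\mu$ nonzeros. For one packet, let $\bs Z_\alpha$, $\bs V_\beta$ and $\bs W_\gamma$ be the packed matrices of the scalars $\bs z_j(\alpha)$, $\bs v_j(\beta)$ and $\bs w_j(\gamma)$. Using a $(K^b,d,s)$-splitting, the split kernel forms
\begin{equation}\label{eq:PQ}
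\begin{aligned}
\bs P_\beta&=\sum_\alpha\bs Z_\alpha\bs V_\beta\bs S_\alpha, &\qquad
\bs Q_\beta&=\sum_{\alpha,\gamma}\tG(\alpha,\beta,\gamma)\,\bs T_\alpha\bs W_\gamma,\\
\bs P'_\gamma&=\sum_\alpha\bs T'_\alpha\bs W_\gamma\bs Z_\alpha, &
\bs Q'_\gamma&=\sum_{\alpha,\beta}\tG(\alpha,\beta,\gamma)\,\bs V_\beta\bs S'_\alpha,
\end{aligned}
\end{equation}
and returns
\begin{equation}\label{eq:output}
\sum_\beta\tr(\bs P_\beta\bs Q_\beta)+\sum_\gamma\tr(\bs Q'_\gamma\bs P'_\gamma).
\end{equation}
The formulas \eqref{eq:PQ} define the arrays. The order in which they are computed is given in the proof of Theorem~\ref{thm:batch}.

\subsection{Intuition}

Take $N=3$. An ordinary contraction forms either $\bs z_j\otimes\bs v_j$ or $\bs z_j\otimes\bs w_j$, and each has $K^2$ entries per nonzero. The arrays $\bs P$ and $\bs P'$ are shortened versions of these two products, each smaller by a factor of about $\sigma$. Shortening mixes up different values of $\alpha$, which creates unwanted terms.

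Those terms cancel because the two contractions insert their matrices between $\bs V$ and $\bs W$ in opposite orders. Suppose that $\bs S_\alpha=\bs S'_\alpha=2\bs T_\alpha=2\bs T'_\alpha$ are anticommuting matrices whose squares are the identity. Then \eqref{eq:splitting} holds with $s=d$. Such matrices have size exponential in $D$, and Hrube\v{s}'s construction gives up part of the saving to keep their size polynomial. The role of the packing is to provide a place between $\bs V$ and $\bs W$ where matrices can be inserted at all.

\section{Complexity Analysis}\label{sec:analysis}

We first verify that the split kernel is exact. We then recall the required facts about fast algebraic algorithms, and use them to bound the cost of a batch and of a sweep of HOQRI.

\subsection{Exactness}

\begin{theorem}\label{thm:exact}
The number \eqref{eq:output} equals the contribution of the packet to $\Phi$.
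\end{theorem}

\begin{proof}
Substitute \eqref{eq:PQ} into \eqref{eq:output}, write $\alpha'$ for the summation index of $\bs Q$ and $\bs Q'$, and rotate $\bs Z_\alpha$ to the front of the second trace. The result is
\begin{align*}
\sum_{\alpha,\alpha',\beta,\gamma}\tG(\alpha',\beta,\gamma)
\tr\!\big(\bs Z_\alpha\bs V_\beta(\bs S_\alpha\bs T_{\alpha'}+\bs S'_{\alpha'}\bs T'_\alpha)\bs W_\gamma\big)
&=\sum_{\alpha,\beta,\gamma}\tG(\alpha,\beta,\gamma)\tr(\bs Z_\alpha\bs V_\beta\bs W_\gamma)\\
&=\sum_{j=1}^{\mu}\sum_{\alpha,\beta,\gamma}\tG(\alpha,\beta,\gamma)\,\bs z_j(\alpha)\bs v_j(\beta)\bs w_j(\gamma).
\end{align*}
The first equality is \eqref{eq:splitting} and the second is \eqref{eq:pack}.
\end{proof}

\subsection{Primer on fast algebraic algorithms}

Let $\omega(a,b,c)$ be the exponent of the number of arithmetic operations needed, over $\bbQ$, to multiply an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix. Coppersmith \cite{coppersmith} discovered that $\omega(1,b,1)=2$ for small $b>0$. Vassilevska Williams, Xu, Xu and Zhou \cite{vxxz} proved this for $b=0.32$. Lotti and Romani \cite{lotti} proved that $\omega(1,1,\kappa)-\kappa\to1$ as $\kappa\to\infty$. We use these results in the following forms, valid for every fixed $\epsilon>0$.

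\medskip\noindent\textbf{(F1) Thin products.}
If $h\leq\min(r,c)^{0.32}$, an $r\times h$ matrix and an $h\times c$ matrix can be multiplied in $O((rc)^{1+\epsilon})$ operations. This follows by cutting the output into squares of side $\min(r,c)$.

\medskip\noindent\textbf{(F2) One matrix, many vectors.}
There is a constant $\kappa$ such that a matrix with at most $L$ rows and at most $L$ columns can be applied to any $m\geq L^\kappa$ vectors in $O(mL^{1+\epsilon})$ operations.

\medskip\noindent
Both are obtained by recursion on a fixed bilinear algorithm, so their programs can be generated in polynomial time. We also use the theorem of Baur and Strassen \cite{bs}, whose proof is reverse-mode differentiation.

\medskip\noindent\textbf{(F3) Gradients.}
A program that computes a polynomial in $L$ operations can be converted efficiently into one that computes all its first partial derivatives in $O(L)$ operations.

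\subsection{Cost of a batch and of a sweep}

\begin{definition}[Admissible exponent]
A number $\tau$ is \emph{admissible for order $N$} in each of the following cases:
\begin{itemize}
\item[(a)] $N\geq2$ is even and $\tau>N/2$;
\item[(b)] $N\geq3$ is odd and $\tau=(N+1)/2-0.08$;
\item[(c)] $N>100$ and $\tau=0.499N+0.1$.
\end{itemize}
\end{definition}

Case (a) is the balanced contraction, included for later use. Cases (b) and (c) lie below the barrier, and in case (c) we have $\tau<N/2$.

\begin{theorem}\label{thm:batch}
Let $\tau$ be admissible for order $N$. For every $K$ there are a batch size $M\leq K^{O(1)}$ and a program with $O(MK^\tau)$ operations that computes $\Phi$ and its gradient. The program can be generated in time $K^{O(1)}$.
\end{theorem}

\begin{proof}
By (F3) it suffices to compute $\Phi$. We may assume that $K$ is large. In case (a), unfold the core into a square matrix $\bs G$ of order $K^{N/2}$. Then $\Phi=\sum_jx_j\bs v_j^\T\bs G\bs w_j$, where $\bs v_j$ and $\bs w_j$ are the Kronecker products over the two halves of the modes, and (F2) gives the claim.

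For the other cases we use the split kernel. Write $a=a_1+a_2$, and suppose that the parameters satisfy $d\leq K^{O(1)}$, $s=\lceil K^bd/\sigma\rceil$, and
\begin{equation}\label{eq:conditions}
b\leq a,\qquad 1\leq\sigma\leq K^b,\qquad
d^2\leq\min\big(K^{a_1}ds,\ K^{a_2}\big)^{0.32}.
\end{equation}
We bound the cost under these assumptions and choose the parameters afterwards. Each of the four families in \eqref{eq:PQ} has $L=K^ads$ entries per packet. Since $s\geq d$ and $d^2\leq K^a$, we have
\begin{equation}\label{eq:sizes}
K^bd^2\leq K^ad^2\leq L,\qquad d^3s\leq L .
\end{equation}
Let the batch contain $m\geq L^\kappa$ packets, so that $M=m\mu$.

\emph{The packed matrices.}
Forming all $\bs Z_\alpha$, $\bs V_\beta$ and $\bs W_\gamma$ takes $O(K^ad^2)=O(L)$ operations per packet.

\emph{The family $\bs Q$.}
The map $(\bs W_\gamma)_\gamma\mapsto(\bs Q_\beta)_\beta$ is linear. Its matrix depends on $\tG$ and on the splitting, but not on the packet. We form this matrix once, in $K^{O(1)}$ operations, and take $m\leq K^{O(1)}$ large enough to exceed that count. By \eqref{eq:sizes} the matrix has at most $L$ rows and columns. Hence (F2) applies it at a cost of $O(L^{1+\epsilon})$ per packet.

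\emph{The family $\bs P$.}
For each packet, first form the $ds\times d^2$ matrix
\[
\bs F\big((\xi,\rho),(\eta,\zeta)\big)=\sum_\alpha\bs Z_\alpha(\xi,\eta)\,\bs S_\alpha(\zeta,\rho).
\]
This is again one linear map for all packets, with $K^bd^2$ inputs and $d^3s$ outputs. By \eqref{eq:sizes} and (F2), it costs $O(L^{1+\epsilon})$ per packet.

Next write $\beta=(\beta_1,\beta_2)$, where $\beta_1$ covers $a_1$ modes and $\beta_2$ covers $a_2$ modes. Since $\bs v_j$ is a Kronecker product, $\bs V_\beta$ is the entrywise product of packed matrices $\bs V^{1}_{\beta_1}$ and $\bs V^{2}_{\beta_2}$ for these two sets of modes. If $a_1=0$, take $\bs V^1$ to be the matrix of ones. Then
\begin{equation}\label{eq:thin}
\bs P_{(\beta_1,\beta_2)}(\xi,\rho)=\sum_{\eta,\zeta}
\Big[\bs F\big((\xi,\rho),(\eta,\zeta)\big)\,\bs V^1_{\beta_1}(\eta,\zeta)\Big]\,\bs V^2_{\beta_2}(\eta,\zeta).
\end{equation}
This is a matrix product with $K^{a_1}ds$ rows, indexed by $(\beta_1,\xi,\rho)$, with inner dimension $d^2$, and with $K^{a_2}$ columns. Its left factor has at most $L$ entries, each costing one multiplication. By the last condition in \eqref{eq:conditions} the product is thin, and (F1) computes it in $O(L^{1+\epsilon})$ operations.

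\emph{The remaining steps.}
The family $\bs Q'$ is computed in the same way as $\bs Q$. The family $\bs P'$ is computed in the same way as $\bs P$, starting from
\[
\bs P'_\gamma(\rho,\eta)=\sum_{\zeta,\xi}\Big[\sum_\alpha\bs T'_\alpha(\rho,\zeta)\bs Z_\alpha(\xi,\eta)\Big]\bs W_\gamma(\zeta,\xi).
\]
Each sum of traces in \eqref{eq:output} is an inner product of length $L$. By Theorem~\ref{thm:exact}, adding the results over the packets gives $\Phi$. Since $\mu=d^{2-o(1)}$ and $L\leq K^{O(1)}$, the cost per nonzero is
\begin{equation}\label{eq:pernonzero}
O(L^{1+\epsilon}/\mu)=K^{a+b+O(\epsilon)+o(1)}/\sigma .
\end{equation}

\emph{Parameters for case (b).}
Take $b=1$, $a=(N-1)/2$ and $a_2=1$. Let $\lambda$ be the largest multiple of $20$ with $2^\lambda\leq K^{0.32}$, and take $d=q$ in \eqref{eq:pq}. The splitting exists because $p\leq2^\lambda\leq K$. We have $\sigma\leq d^2\leq K^{0.32}$ and $ds\geq Kd^2/\sigma\geq K$, so \eqref{eq:conditions} holds. Moreover $\sigma=\Theta(K^{0.08672})$. For small $\epsilon$, the bound \eqref{eq:pernonzero} is $O(K^{(N+1)/2-0.08})$.

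\emph{Parameters for case (c).}
Let $b$ be the largest integer with $b\leq N/41$ and $b\equiv N\pmod2$. Then $b\geq1$, $b>N/41-2$ and $a=(N-b)/2\geq20b$. Take $a_2=12b$, so that $a_1\geq8b$. Let $\lambda$ be the largest multiple of $20$ with $2^{\lambda/2}\leq K^b$, and this time take $d=p$. The splitting exists because $q\leq K^b$. From \eqref{eq:pq} and $2^\lambda=\Theta(K^{2b})$ we get
\[
\sigma=\Theta(K^{0.542b}),\qquad d^2\leq K^{3.528b},\qquad
K^{a_1}ds\geq K^{9b}d^2/\sigma=\Omega(K^{11.978b}).
\]
Since $0.32\times11.978>3.528$, the conditions \eqref{eq:conditions} hold for large $K$. Up to $O(\epsilon)+o(1)$, the exponent in \eqref{eq:pernonzero} is
\[
a+b-0.542b=\frac N2-0.042b<\frac N2-\frac{0.042N}{41}+0.084<0.499N+0.084 .
\]
This proves case (c). In both cases the packing, the splitting and the multiplication programs have size $K^{O(1)}$ and can be generated in time $K^{O(1)}$.
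\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $N\geq3$ and $\epsilon>0$, and let $\tau$ be admissible for order $N$. There is a constant $C$ such that, for every $\tX$ and all factor matrices, the core and $\bs A^{(n)}$ can be computed exactly and deterministically in
\[
O\big(\nnz(\tX)K^\tau+IK+K^C\big)
\]
arithmetic operations and $O(IK+K^C)$ working memory. A sweep of HOQRI takes
\[
O\big(\nnz(\tX)K^\tau+IK^{1+\epsilon}+K^C\big)
\]
operations in the same memory. If instead $\tau$ is admissible for order $N-1$, and the nonzeros are grouped by their last index, both tasks take $O(\nnz(\tX)K^\tau+IK^C)$ operations in the same memory.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:outer} with the program of Theorem~\ref{thm:batch}. Each pass has $\lceil\nnz(\tX)/M\rceil$ batches of cost $O(MK^\tau)$. The program and its intermediate values occupy $K^{O(1)}$ words, which are reused by successive batches. This proves the first bound.

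Ordinary Gram--Schmidt would take $IK^2$ operations, which is too many when $N=3$. Instead, let $\bs B\in\bbR^{I_n\times2K}$ consist of $\bs A^{(n)}$ followed by the first $K$ columns of the identity. The matrix $\bs B^\T\bs B$ is a sum of $I_n$ outer products. By Theorem~\ref{thm:batch} for order two, it can be formed in $O(IK^{1+\epsilon}+K^{O(1)})$ operations. Using only these inner products, run Gram--Schmidt on the columns of $\bs B$, skipping dependent columns and stopping when $K$ have been accepted. This takes $O(K^3)$ operations. It gives $\bs R\in\bbR^{2K\times K}$ such that $\bs B\bs R$ has orthonormal columns and its range contains that of $\bs A^{(n)}$. When $\bs A^{(n)}$ has full column rank, $\bs B\bs R$ is its usual orthonormal QR factor. Finally, (F2) forms $\bs B\bs R$ in $O(IK^{1+\epsilon}+K^{O(1)})$ operations, taking $K^{O(1)}$ rows at a time. A sweep consists of $N$ such updates.

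For the last statement, treat each slice $i$ of the last mode as a tensor of order $N-1$. Let $\bs u$ be row $i$ of $\bs U^{(N)}$. In the first pass, compute the core $\tH_i$ of the slice and add $\tH_i\otimes\bs u$ to $\tG$. In the second pass, if $n<N$, the contribution of the slice to $\bs A^{(n)}$ comes from the gradient of \eqref{eq:phi} for order $N-1$, at the core $\tG\times_N\bs u^\T$. If $n=N$, recompute $\tH_i$ and contract it with $\tG$ to obtain row $i$ of $\bs A^{(N)}$. Each slice costs $O(K^\tau)$ per nonzero plus $K^{O(1)}$, and there are at most $I$ slices.
\end{proof}

\noindent\textbf{Remark.}
The last statement covers even orders when the slices contain many nonzeros. For example, a fourth-order tensor takes $O(\nnz(\tX)K^{1.92}+IK^C)$ operations. Also, the derivative of $\Phi$ with respect to $x_j$ is the value of $\tG$ at the $j$th point. After homogenization, Theorem~\ref{thm:batch} therefore evaluates an arbitrary cubic polynomial in $K$ variables at any $m$ points in $O(mK^{1.92}+K^{O(1)})$ operations.

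\section{Application to Hypercliques}\label{sec:hyper}

For four $n\times n\times n$ tensors, consider the sum
\begin{equation}\label{eq:tetra}
\Delta=\sum_{i,j,k,l=1}^n\tF_1(j,k,l)\,\tF_2(i,k,l)\,\tF_3(i,j,l)\,\tF_4(i,j,k).
\end{equation}
This is the polynomial \eqref{eq:phi} with $N=3$, $K=n^2$ and $M=n$. The points are indexed by $l$, and the core has the entry $\tF_4(i,j,k)$ in position $((j,k),(i,k),(i,j))$ and zeros elsewhere. If all four tensors are the adjacency tensor of a 3-uniform hypergraph, then $\Delta$ is $24$ times its number of 4-cliques.

The hyperclique hypothesis of Lincoln, Vassilevska Williams and Williams \cite{lvw} asserts that, for $\ell>h\geq3$, detecting an $\ell$-clique in an $h$-uniform hypergraph on $n$ vertices takes $n^{\ell-o(1)}$ time. For counting by tensor networks, the bound $\Omega(n^\ell)$ is a theorem \cite{akk}. We are not aware of an earlier algorithm with a polynomial saving. Two packings and one splitting provide such a saving for $h=3$.

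\begin{theorem}\label{thm:tetra}
The sum \eqref{eq:tetra} can be computed in $O(n^{3.955})$ arithmetic operations. If the entries are zeros and ones, it can be computed deterministically in time $O(n^{3.955})$ on a word RAM.
\end{theorem}

\begin{proof}
Let $\lambda$ be the largest multiple of $20$ with $2^\lambda\leq n^{0.17}$. By \eqref{eq:pq},
\[
p\leq n^{0.15},\qquad q\leq n^{0.085},\qquad\sigma=\Theta(n^{0.04607}).
\]
Fix a $(p,q,s)$-splitting with $s=\lceil pq/\sigma\rceil$. Fix packings of sides $p$ and $q$, with sizes $\mu_1=p^{2-o(1)}\leq p^2$ and $\mu_2=q^{2-o(1)}\leq q^2$. Padding with zeros, divide the range of $k$ into $n_1=\lceil n/\mu_1\rceil\geq n^{0.7}$ blocks $\mathcal K$ of size $\mu_1$. Divide the range of $i$ into $n_2=\lceil n/\mu_2\rceil\geq n^{0.83}$ blocks $\mathcal I$ of size $\mu_2$.

Fix $(\mathcal I,j,\mathcal K,l)$. Encode $k\in\mathcal K$ by its triple $(k_1,k_2,k_3)\in[p]^3$, and $i\in\mathcal I$ by its triple $(i_1,i_2,i_3)\in[q]^3$. Each of $k$ and $i$ occurs in exactly three tensors. Applying \eqref{eq:pack} to each index in turn, the corresponding part of $\Delta$ becomes
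\begin{equation}\label{eq:block}
\sum_{k_1,k_2,k_3\in[p]}\ \sum_{i_1,i_2,i_3\in[q]}
f_1(k_3,k_1)\,f_2(k_1,k_2;i_2,i_3)\,f_3(i_3,i_1)\,f_4(k_2,k_3;i_1,i_2).
\end{equation}
Here $f_t$ holds the relevant entries of $\tF_t$ in their encoded positions, and zeros elsewhere. The arrays $f_1$, $f_2$, $f_3$ and $f_4$ are independent of $\mathcal I$, $j$, $\mathcal K$ and $l$, respectively.

Rename $k_1$ as $k_1'$ in $f_2$, rename $i_1$ as $i_1'$ in $f_4$, and insert the entrywise form of \eqref{eq:splitting}:
\[
\delta_{k_1k_1'}\delta_{i_1i_1'}=\sum_{\rho=1}^s\bs S_{k_1}(i_1,\rho)\bs T_{k_1'}(\rho,i_1')
+\sum_{\rho=1}^s\bs S'_{k_1'}(i_1,\rho)\bs T'_{k_1}(\rho,i_1').
\]
Then \eqref{eq:block} equals
\begin{equation}\label{eq:two}
\sum_{\rho,k_3,i_3}g_{13}\,g_{24}+\sum_{\rho,k_2,i_2}g_{14}\,g_{23},
\end{equation}
where
\begin{align*}
g_{13}&=\sum_{i_1}\Big[\sum_{k_1}f_1(k_3,k_1)\,\bs S_{k_1}(i_1,\rho)\Big]f_3(i_3,i_1),\\
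g_{24}&=\sum_{k_2,i_1',i_2}\Big[\sum_{k_1'}f_2(k_1',k_2;i_2,i_3)\,\bs T_{k_1'}(\rho,i_1')\Big]f_4(k_2,k_3;i_1',i_2),\\
g_{14}&=\sum_{k_3,i_1'}\Big[\sum_{k_1}f_1(k_3,k_1)\,\bs T'_{k_1}(\rho,i_1')\Big]f_4(k_2,k_3;i_1',i_2),\\
g_{23}&=\sum_{i_1,i_3}\Big[\sum_{k_1'}f_2(k_1',k_2;i_2,i_3)\,\bs S'_{k_1'}(i_1,\rho)\Big]f_3(i_3,i_1).
\end{align*}

There are $2spq$ terms in \eqref{eq:two}. Fix one of them and let $(\mathcal I,j,\mathcal K,l)$ vary. The values of each of its two factors are the entries of a family of matrix products, as follows.
\begin{center}
\begin{tabular}{c|cccc}
\hline
factor & one product for each & rows & columns & inner dimension\\
\hline
$g_{13}$ & $j,\ l$ & $\mathcal K$ & $\mathcal I$ & $q\leq n^{0.085}$\\
$g_{24}$ & $\mathcal I,\ \mathcal K$ & $l$ & $j$ & $pq^2\leq n^{0.32}$\\
$g_{14}$ & $j,\ \mathcal K$ & $l$ & $\mathcal I$ & $pq\leq n^{0.235}$\\
$g_{23}$ & $\mathcal I,\ l$ & $\mathcal K$ & $j$ & $q^2\leq n^{0.17}$\\
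\hline
\end{tabular}
\end{center}
All of these products are thin, because $n_1^{0.32}\geq n^{0.224}$ and $n_2^{0.32}\geq n^{0.2656}$. By (F1), computing both factors, multiplying them entrywise and summing takes $O(n^{2+2\epsilon}n_1n_2)$ operations per term. Over all terms this is
\[
O\big(spq\,n^{2+2\epsilon}n_1n_2\big)=n^{4+2\epsilon+o(1)}/\sigma=O(n^{3.954})
\]
for sufficiently small $\epsilon$.

We must also form the inputs to these products. Each input entry depends on only three of $\mathcal I,j,\mathcal K,l$, so there are $O(n^3pq^2)$ of them per term. Each costs $O(p)$ operations. Since $s\leq pq$, the total is $O(n^3p^4q^4)=O(n^{3.94})$. This proves the arithmetic bound.

For entries in $\{0,1\}$ we have $0\leq\Delta\leq n^4$. Run the computation modulo each of the five smallest primes greater than $n$, and recover $\Delta$ by Chinese remaindering. The denominators of all constants are products of primes at most $\lambda$ and of primes that occur in a fixed matrix multiplication algorithm. For large $n$ they are therefore invertible modulo the five primes. The polylogarithmic overhead is absorbed by the exponent $3.955$.
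\end{proof}

\begin{corollary}\label{cor:hyper}
For every fixed $\ell\geq4$, the $\ell$-cliques of a 3-uniform hypergraph on $n$ vertices can be counted in time $O(n^{\ell-0.045})$. Unweighted Max-3-SAT with $\nu$ variables and polynomially many clauses can be solved in time $O(2^{0.99\nu})$.
\end{corollary}

\begin{proof}
Both reductions are standard \cite{williams,lvw}. For the first, enumerate the sets $\Omega$ of $\ell-4$ vertices. Let all four tensors be the indicator that three distinct vertices outside $\Omega$ form a clique together with $\Omega$. Then $\Delta$ counts the ordered quadruples that complete $\Omega$ to an $\ell$-clique. Sum over $\Omega$ and divide by $24\binom{\ell}{4}$.

For the second, divide the variables into four groups of at most $\lceil\nu/4\rceil$ variables, and let $i,j,k,l$ range over assignments to the groups. Assign each clause to a group $t$ that contains none of its variables. For a guess $(c_1,c_2,c_3,c_4)$, let $\tF_t$ indicate that exactly $c_t$ of the clauses assigned to group $t$ are satisfied. The guess is realized by some assignment if and only if $\Delta>0$. There are polynomially many guesses, and each takes time $O(2^{3.955\nu/4})$. Since $3.955/4<0.99$, the optimum is found in the stated time. An optimal assignment is recovered by fixing the variables one at a time.
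\end{proof}

\section{Conclusions}

We have shown that the TTMcTC kernel can be evaluated exactly below the contraction barrier, for every odd order $N\geq3$ and every order $N>100$, once the number of nonzeros exceeds a polynomial in the rank. The memory stays that of the factors up to an additive polynomial in $K$. The same method gives a polynomial saving for cliques in 3-uniform hypergraphs.

The algorithms rely on asymptotically fast matrix multiplication, and the constant $C$ is large. We make no claim about practical speed or floating-point stability, and we report no experiments. We have not gone below the barrier of Theorem~\ref{thm:barrier} for even $N\leq100$, and the case $N=4$ appears to need a further idea. For $N=3$, it remains open how close the cost per nonzero can come to $K$.

\appendix
\section{Supporting results for Section~\ref{sec:split}}

The first lemma is the construction of Ruzsa and Szemer\'edi \cite{rs}. It uses Behrend's theorem \cite{behrend}: the set $[m]$ has a subset of size $m^{1-o(1)}$, constructible in time polynomial in $m$, in which $t+t'=2t''$ holds only when $t=t'=t''$.

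\begin{lemma}\label{lem:packing}
There is a packing of side $d$ and size $\mu=d^{2-o(1)}$, with $\mu\leq d^2$, that can be constructed in time polynomial in $d$.
\end{lemma}

\begin{proof}
Let $m=\lfloor d/3\rfloor$ and let $B\subseteq[m]$ be Behrend's set. Assign to $j=(x,t)\in[m]\times B$ the triple $(x,x+t,x+2t)$. For $j'=(x',t')$ and $j''=(x'',t'')$, the equations in Definition~\ref{def:packing} read
\[
x+t=x'+t',\qquad x'+2t'=x''+2t'',\qquad x''=x .
\]
They give $t+t'=2t''$. Hence $t=t'=t''$, and then $x=x'=x''$.
\end{proof}

The construction in the second lemma is Hrube\v{s}'s \cite{hrubes}. He used it to express $(\sum_{i\leq n}x_i^2)(\sum_{i\leq n}y_i^2)$ as a sum of $O(n^{1.62})$ squares of bilinear forms, and to obtain subquadratic noncommutative circuits for a related polynomial. We give a full proof because we need unequal sizes, in both orientations.

\begin{lemma}\label{lem:splitting}
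Let $\lambda$ be a sufficiently large multiple of $20$, and let $p$, $q$ and $\sigma$ be defined by \eqref{eq:pq}. Then $p$ lies in the interval stated there, and a $(D,d,\lceil Dd/\sigma\rceil)$-splitting exists in each of the cases
\[
\text{(i)}\quad d=q,\ D\geq p;\qquad\qquad\text{(ii)}\quad d=p,\ D\geq q .
\]
It can be constructed in time polynomial in $Dd$, and its denominators have no prime factor greater than $\lambda$.
\end{lemma}

\begin{proof}
Put $t=3\lambda/10$, which is even, and $r=\sum_{j\leq t/2}\binom\lambda j$. The binary entropy function $H$ satisfies $0.8812<H(0.3)<0.8813$ and $H(0.15)<0.6099$. The standard estimates
\[
2^{H(0.3)\lambda}/(\lambda+1)\leq p\leq2^{H(0.3)\lambda},\qquad r\leq2^{H(0.15)\lambda}
\]
give the bounds on $p$, and they give $p/r\geq2\sigma$ for large $\lambda$.

We first construct a $(p,q,qr)$-splitting. The matrices
\[
\bs J_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
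\bs J_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad
\bs J_3=\begin{bmatrix}1&0\\0&-1\end{bmatrix}
\]
anticommute in pairs. Hence so do the $\lambda$ signed permutation matrices of order $q$ given by
\[
\bs J_3^{\otimes(i-1)}\otimes\bs J_c\otimes\bs I_2^{\otimes(\lambda/2-i)},
\qquad i\in[\lambda/2],\quad c\in\{1,2\}.
\]
Number them from $1$ to $\lambda$. Identify $[p]$ with the $t$-element subsets $\alpha$ of $[\lambda]$, and let $\bs E_\alpha$ be the product of the matrices numbered by $\alpha$, in increasing order. Write $y=t-|\alpha\cap\alpha'|$. Moving $\bs E_\alpha$ past $\bs E_{\alpha'}$ exchanges $t^2-|\alpha\cap\alpha'|$ pairs of distinct matrices, and this number has the same parity as $y$. Therefore
\begin{equation}\label{eq:sign}
\bs E_\alpha\bs E_{\alpha'}^{-1}=(-1)^y\,\bs E_{\alpha'}^{-1}\bs E_\alpha .
\end{equation}
Define
\[
\varphi(\alpha,\alpha')=\frac12\prod_{j=1}^{t/2}\Big(1-\frac y{2j}\Big).
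\]
This equals $1/2$ when $y=0$, and it vanishes when $y$ is even and positive. For odd $y$ we use \eqref{eq:sign}. In all cases,
\begin{equation}\label{eq:hrubes}
\varphi(\alpha,\alpha')\big(\bs E_\alpha\bs E_{\alpha'}^{-1}+\bs E_{\alpha'}^{-1}\bs E_\alpha\big)=\delta_{\alpha\alpha'}\bs I_q .
\end{equation}
For fixed $\alpha'$, the function $\varphi$ is a polynomial of degree at most $t/2$ in the indicator vector of $\alpha$. Expanding it in multilinear monomials gives $\varphi(\alpha,\alpha')=\bs a_\alpha^\T\bs c_{\alpha'}$, where $\bs a_\alpha\in\{0,1\}^r$ lists the values of the monomials and $\bs c_{\alpha'}\in\bbQ^r$ lists their coefficients. Set
\[
\bs S_\alpha=\bs a_\alpha^\T\otimes\bs E_\alpha,\qquad
\bs T_\alpha=\bs c_\alpha\otimes\bs E_\alpha^{-1},\qquad
\bs S'_\alpha=\bs c_\alpha^\T\otimes\bs E_\alpha^{-1},\qquad
\bs T'_\alpha=\bs a_\alpha\otimes\bs E_\alpha .
\]
Then \eqref{eq:hrubes} is exactly \eqref{eq:splitting}.

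Next we exchange the roles of $p$ and $q$. For $\zeta\in[q]$, define
\[
\widetilde{\bs S}_\zeta(\alpha,\rho)=\bs S_\alpha(\zeta,\rho),\quad
\widetilde{\bs T}_\zeta(\rho,\alpha)=\bs T_\alpha(\rho,\zeta),\quad
\widetilde{\bs S}'_\zeta(\alpha,\rho)=\bs T'_\alpha(\rho,\zeta),\quad
\widetilde{\bs T}'_\zeta(\rho,\alpha)=\bs S'_\alpha(\zeta,\rho).
\]
The $(\alpha,\alpha')$ entry of $\widetilde{\bs S}_\zeta\widetilde{\bs T}_{\zeta'}+\widetilde{\bs S}'_{\zeta'}\widetilde{\bs T}'_\zeta$ is the $(\zeta,\zeta')$ entry of the left side of \eqref{eq:splitting}, namely $\delta_{\alpha\alpha'}\delta_{\zeta\zeta'}$. So these matrices form a $(q,p,qr)$-splitting.

Finally, a $(D_0,d,s_0)$-splitting yields a $(D,d,\lceil D/D_0\rceil s_0)$-splitting. Take $\lceil D/D_0\rceil$ copies, support them on disjoint ranges of the inner index $\rho$, and discard the surplus values of $\alpha$. Products between different copies vanish, as required. In case (i) the inner dimension is at most $2Dqr/p\leq Dq/\sigma$. In case (ii) it is at most $2Dr\leq Dp/\sigma$. Padding with zeros makes it exactly $\lceil Dd/\sigma\rceil$. Every step is explicit, and the only denominators are those of $\varphi$.
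\end{proof}

\end{document}
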